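# WHAT PARAMETER BOUNDS COST: SHARP MINIMAX CONSTANTS FOR COMPACT MEAN-FIELD NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A compact mean-field network has three bounds: $A$ on its output weights, $R$ on its input weights, and $B$ on its biases. We ask how much prediction error each one costs. For $\tanh$ networks in Gaussian regression, we determine the minimax risk over represented $m$-index targets, including the leading constant. With $N$ samples and noise variance $\sigma_\xi^2$, it is asymptotic to
$$\sigma_\xi^2\,\kappa_m(B)\,R^{m-1}\frac{(\frac12\log N)^{(3m-1)/2}}{N}\quad(m\ge2),\qquad \frac{\sigma_\xi^2}{2\pi\arctan(\pi/2B)}\,\frac{\log N\,\log\log N}{N}\quad(m=1).$$
The constant $\kappa_m(B)$ is given by an explicit variational problem in potential theory. The output bound is absent from both formulas, and only the bias bound appears in the second. The long-time limit of mean-field Langevin dynamics (MFLD) attains the sharp constant on the full compact class. It also incurs that same ambient-dimensional risk at every interior target, however few directions the target uses. These results follow from a Weyl law for the kernel of the untrained network.

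## 1 INTRODUCTION

Loosening a parameter bound admits more targets and also lets a network fit more noise. Anonymous (2026) studies the first effect for mean-field networks in Gaussian multi-index regression, showing that fixed bounds exclude rough targets. For the targets that remain, that paper proves a prediction bound $N^{-1+\varepsilon}$ when the activation is smooth. It leaves open whether the ambient dimension must affect the error.

The bound $N^{-1+\varepsilon}$ has the same form for every parameter domain and every dimension, so it cannot measure the second effect. This leads to our question: how many degrees of freedom does a bounded network of infinite width spend on $N$ observations, and which of its bounds supply them?

We answer this question for $\tanh$, up to a factor $1+o(1)$.

- **The three bounds have different prices.** In dimension $d\ge2$, the number of degrees of freedom is asymptotic to $\kappa_d(B)R^{d-1}(\frac12\log N)^{(3d-1)/2}$. The factor $\kappa_d(B)$ grows linearly in $B$, with an explicit slope. In dimension one, the leading term depends on $B$ alone.
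- **The count gives the exact minimax risk.** Each degree of freedom costs $\sigma_\xi^2/N$. For $m$-index targets the count is taken in dimension $m$, and not knowing the index subspace costs nothing to first order.
- **Compact MFLD is efficient but does not adapt.** At the temperature used by Anonymous (2026), it attains the minimax constant on the full class. Its risk at each interior target is asymptotic to its worst-case risk.

**Organization.** Sec. 2 defines the model. Sec. 3 states the eigenvalue asymptotics, and Sec. 4 turns them into prediction risks. Sec. 5 covers related work and limitations. The appendices contain the complete proofs.

## 2 Problem Setup

**Regression model.** We observe $N$ independent copies of
$$X\sim\gamma_d,\qquad Y=f^\star(X)+\xi,$$
where $\gamma_d$ is standard Gaussian and $\xi\sim\mathcal N(0,\sigma_\xi^2)$ is independent of $X$. We write $\|\cdot\|_2$ for the $L^2(\gamma_d)$ norm, $P$ for the population mean and $P_N$ for the sample mean. The dimensions and $A,R,B,\sigma_\xi>0$ are fixed. Between numerical sequences, $\sim$ means that the ratio tends to one.

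**The compact class.** Let $\Omega=\{w\in\mathbb R^d:|w|\le R\}\times[-B,B]$ and $\psi_{w,b}(x)=\tanh(w^\top x+b)$. Set
$$\mathcal F_d=\Big\{f_\nu=\int a\,\psi_{w,b}\,d\nu:\ \nu\in\mathcal P([-A,A]\times\Omega)\Big\}.$$
A target is *interior* if it belongs to $c\mathcal F_d$ for some $c<1$. One example is a single neuron with $|a|<A$.

For $1\le m\le d$, let $\mathcal F_{d,m}$ consist of the members of $\mathcal F_d$ of the form $h(E^\top x)$ with $E^\top E=I_m$. Substituting $x=Ez$ in one direction, and replacing $w$ by $Ew$ in the other, shows that $h(E^\top\cdot)\in\mathcal F_d$ exactly when $h\in\mathcal F_m$.

**The estimator.** Let $\nu_0$ be uniform on $[-A,A]\times\Omega$, and let $0<\lambda_N\le1/N$. The estimator is $\widehat f_N=f_{\widehat\nu}$, where $\widehat\nu$ minimizes
$$P_N(Y-f_\nu(X))^2+\lambda_N\,\mathrm{KL}(\nu\|\nu_0).$$
This minimizer is unique and is the long-time limit of reflected MFLD (Anonymous, 2026, Prop. E.1). That proposition is stated for $R=1$, but its proof does not use the value of the radius. We need only the variational definition.

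**The initial kernel.** Let $\phi_0$ be uniform on $\Omega$, and put $K_{\rm init}(x,x')=\int\psi_{w,b}(x)\psi_{w,b}(x')\,d\phi_0$. Let $\rho_1\ge\rho_2\ge\cdots$ be its positive eigenvalues on $L^2(\gamma_d)$, with orthonormal eigenfunctions $e_j$. Define
$$\mathsf N_d(L)=\#\{j:\rho_j>e^{-2L}\},\qquad \eta=\frac{\pi}{2R},\qquad \theta=\arctan\frac{\pi}{2B}.$$

## 3 Counting the Degrees of Freedom of a Bounded Network

We first define the constant. On its axis, the sector $|\arg u|<\theta$ has Green function
$$g_\theta(u,v)=\log\frac{u^{\pi/2\theta}+v^{\pi/2\theta}}{|u^{\pi/2\theta}-v^{\pi/2\theta}|},\qquad u,v>0.$$
Write $\mathcal I(\beta)=\iint g_\theta\,d\beta\,d\beta$ and $d\mu_B=2B\pi^{-2}\,du$. For $k>0$, set
$$\mathsf P_B(k)=\sup_{\beta\ge-\mu_B}\Big\{\int\Big(1-u-\frac{k^2}{u^2}\Big)_+d(\mu_B+\beta)-\frac12\mathcal I(\beta)\Big\}.\tag{1}$$
Here $\beta$ ranges over compactly supported signed measures on $(0,\infty)$ with $\mathcal I(|\beta|)<\infty$. For $d\ge2$, put
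$$\kappa_d(B)=\frac{3d+1}{(d-2)!}\Big(\frac4\pi\Big)^{d-1}\int_0^\infty k^{d-2}\,\mathsf P_B(k)\,dk.\tag{2}$$

**Theorem 3.1** (Weyl law for the compact model)**.** *As $L\to\infty$,*
$$\mathsf N_1(L)\sim\frac{L\log L}{\pi\theta},\qquad \mathsf N_d(L)\sim\kappa_d(B)\,R^{d-1}L^{(3d-1)/2}\quad(d\ge2).$$

*Proof idea.* At accuracy $e^{-L}$, bounded input weights allow about $L$ oscillations per unit length. Bounded biases make the hyperplanes of steep neurons pass near the origin. Along a ray, this leaves only about $L$ oscillations each time the radius doubles. A dyadic shell of radius $r$ therefore carries about $L(Lr)^{d-1}$ modes, and the Gaussian weight cuts off at $r\asymp\sqrt L$. This explains both orders.

For the constant, we separate spherical harmonics. In degree $\ell\asymp L^{3/2}$, the radial functions behave like Laplace transforms of measures on a truncated cone. We count them by interpolating at points that maximize a discrete version of (1). Appendix B gives the proof. □

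The constant is explicit up to a remainder that is bounded uniformly in $B$.

**Proposition 3.2** (Dependence on the bias bound)**.** *For $d\ge2$, let $c_d=\frac2\pi(\frac4\pi)^{d-1}\Gamma(\frac{d+1}2)/\Gamma(\frac{3d+1}2)$. There is $C_d<\infty$ such that, for all $B>0$,*
$$0\le\kappa_d(B)-c_d\Big\{\frac{2B}\pi+\frac1{(d-1)\theta}\Big\}\le C_d.$$
*In particular, $0<\kappa_d(B)<\infty$ and $\kappa_d(B)=\frac{2d\,c_d}{\pi(d-1)}B+O_d(1)$.*

> **Takeaway: Where the degrees of freedom come from.**
> The input-weight bound sets the resolution in the $d-1$ angular directions. The bias bound sets it in the radial direction.

## 4 Sharp Prediction Risk for Represented Targets

Put $L_N=\frac12\log N$ and $\mathfrak r_{N,m}=\sigma_\xi^2\,\mathsf N_m(L_N)/N$. Thus $\mathfrak r_{N,m}$ charges $\sigma_\xi^2/N$ for each eigenvalue above $1/N$ in dimension $m$.

**Theorem 4.1** (Exact minimax risk)**.** *For $1\le m\le d$, with the infimum taken over all estimators,*
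$$\inf_{\widetilde f}\sup_{f^\star\in\mathcal F_{d,m}}\mathbb E\|\widetilde f-f^\star\|_2^2\ \sim\ \mathfrak r_{N,m}\ \sim\ \frac{\sigma_\xi^2}{N}\times\begin{cases}\dfrac{\log N\,\log\log N}{2\pi\theta},&m=1,\\[2mm] \kappa_m(B)R^{m-1}L_N^{(3m-1)/2},&m\ge2.\end{cases}$$

**Theorem 4.2** (Exact risk of compact MFLD)**.** *The long-time MFLD predictor satisfies*
$$\sup_{f^\star\in\mathcal F_d}\mathbb E\|\widehat f_N-f^\star\|_2^2\sim\mathfrak r_{N,d}.$$
*Moreover, $\mathbb E\|\widehat f_N-f^\star\|_2^2\sim\mathfrak r_{N,d}$ for every interior target $f^\star$.*

*Proof idea.* A neuron is analytic in its parameters. Its largest correlation with $e_j$ therefore exceeds its root-mean-square correlation $\sqrt{\rho_j}$ by only a power of $\log(1/\rho_j)$. The class leaves coordinates with $\rho_j\gg1/N$ free at the noise scale and makes those with $\rho_j\ll1/N$ negligible. By Thm. 3.1, few coordinates lie in between. At temperature at most $1/N$, entropy is too weak to shrink the free ones. For $m<d$, we fit the $m$-dimensional model on a net of frames and choose one by validation. Appendix C gives the proofs. □

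For an interior $m$-index target with $2\le m<d$, the risk of compact MFLD exceeds the minimax risk over $\mathcal F_{d,m}$ by a factor asymptotic to
$$\frac{\kappa_d(B)}{\kappa_m(B)}\big(R\,L_N^{3/2}\big)^{d-m}.$$
Each irrelevant coordinate multiplies the error by order $(\log N)^{3/2}$.

> **Takeaway: The price of each bound.**
> To first order, raising $A$ is free and doubling $R$ multiplies the minimax risk by $2^{m-1}$. For large $B$, doubling $B$ roughly doubles it. Compact MFLD pays these prices in the ambient dimension.

## 5 Discussion and Limitations

**Implications for regularization.** Generalization bounds often emphasize the output-weight budget. Here a change in $A$ shifts $L_N$ by only a constant, while the hidden-layer bounds change the leading term. The risk of the trained network can also be read from the spectrum of the untrained one. In this regime, moving the neurons does not reduce the number of modes fitted to noise.

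**Relation to prior work on neural networks.** The closest result is Thm. 4.1 of Anonymous (2026), which gives $N^{-1+\varepsilon}$ in our setting, without a lower bound. We use the comparator from that paper's Lem. B.5. Shang et al. (2026) obtain parametric rates up to logarithmic factors for finite teachers in a spherical model. Bach (2017) uses the Funk–Hecke decomposition to study convex networks, and Siegel & Xu (2024) find sharp polynomial orders for the entropy of variation classes. Analyticity of bounded networks underlies the approximation barriers of Attali (2026) and the polylogarithmic compression bounds of Wang et al. (2026). We know of no earlier determination of either the order or the constant in Thm. 4.1.

**Relation to prior work on analytic classes.** Sharp minimax constants go back to Pinsker (1980) for ellipsoids. Golubev et al. (1996) treat functions analytic in a strip. The main additional task here is to find the spectrum, since the kernel is not translation invariant and the Gaussian weight acts at the same exponential scale as analyticity. We borrow the use of Blaschke products for widths from Fisher & Micchelli (1980), weighted Fekete points from Saff & Totik (1997), and the comparison of norms through energy differences from Berman & Boucksom (2010). Möbius inversion of sums of dilates is classical; see Chen (1990).

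**Limitations.** The results concern $\tanh$, Gaussian inputs, and fixed dimensions and bounds. Convergence to the asymptotic formulas may be slow. For $m\ge2$, the constant is a variational expression rather than an elementary one. The pointwise part of Thm. 4.2 does not cover boundary targets or higher temperatures. We make no claim about training time or finite width.

## A Analytic Tools

Throughout, $L$ and $N$ are large. Constants may depend on the fixed model parameters and on auxiliary parameters fixed before the limit. A *network of mass $M$* is a function $\int\psi_{w,b}\,d\alpha$, where $\alpha$ is a complex measure on $\Omega$ of total variation at most $M$. The real networks of mass $A$ are exactly $\mathcal F_d$. We complexify function spaces when needed.

### A.1 Local estimates

We have $|\tanh z|\le1$ for $|\operatorname{Im}z|\le\pi/4$. In general, $|\tanh z|\le C(1+1/s)$, where $s$ is the distance from $z$ to the poles $i\pi(\mathbb Z+\frac12)$. For $|b|\le B$ and $|\vartheta|<\theta$, the line $b+e^{i\vartheta}\mathbb R$ is at distance at least
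$$\tfrac\pi2\cos\vartheta-B|\sin\vartheta|=\sqrt{B^2+\pi^2/4}\,\sin(\theta-|\vartheta|)$$
from the poles. Hence
$$|\tanh(zt+b)|\le C/\delta\qquad(t\in\mathbb R,\ |b|\le B,\ |\arg z|\le\theta-\delta).\tag{3}$$

Suppose $h$ is holomorphic and bounded by $M$ on a complex ball of radius $\delta$ about $x_0\in\mathbb R^q$. Its Taylor polynomial of degree $n$ has error at most $M(\tau/\delta)^n$ within distance $\tau\le\delta/2$ of $x_0$.

Nikolskii's inequality states that a polynomial $Q$ of degree at most $n\ge1$ on a convex body $\mathcal C\subset\mathbb R^q$ satisfies $\sup_{\mathcal C}|Q|\le Cn^q(\operatorname{avg}_{\mathcal C}|Q|^2)^{1/2}$. The constant is unchanged by homotheties. If $\mathcal C$ contains $x_0$ and has diameter $\tau\le\delta/2$, these two facts give
$$|h(x_0)|\le Cn^q\big\{(\operatorname{avg}_{\mathcal C}|h|^2)^{1/2}+M(\tau/\delta)^n\big\}.\tag{4}$$

### A.2 Networks and eigenspaces

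Let $Tc=\int c(w,b)\psi_{w,b}\,d\phi_0$ map $L^2(\phi_0)$ to $L^2(\gamma_d)$. Its singular values are $\sqrt{\rho_j}$. Put $V_L=\operatorname{span}\{e_j:j\le\mathsf N_d(L)\}$.

**Lemma A.1.** *(i) Every $f\in V_L$ is a network of mass $e^L\|f\|_2$. (ii) Every network of mass one is within $L^Ce^{-L}$ of $V_L$.*

*Proof.* For (i), write $f=Tc$ with $\|c\|_{L^1(\phi_0)}\le\|c\|_{L^2(\phi_0)}\le e^L\|f\|_2$.

For (ii), take a unit vector $f\perp V_L$ and put $h(w,b)=\int f\psi_{w,b}\,d\gamma_d$. Then $\|h\|_{L^2(\phi_0)}\le e^{-L}$. Restricting the integral to $|x|\le L$ changes $h$ uniformly by at most $e^{-L}$. The restricted integral is holomorphic and bounded by one within distance $c/L$ of each point of $\Omega$. Apply (4) with $n=\lceil L\rceil$ to the copy of $\Omega$ contracted towards that point by the factor $L^{-2}$. This gives $\sup_\Omega|h|\le L^Ce^{-L}$. Take the supremum over $f$ and integrate over neurons. □

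### A.3 Isolating one pole

Define the truncated cones
$$\mathcal K_\delta=\{\zeta:\operatorname{Re}\zeta\ge1+\delta,\ \operatorname{Re}(\zeta e^{\pm i\theta})\ge\delta\},\qquad\mathcal K=\mathcal K_0.$$
Then $\eta\mathcal K=\{(\pi/2+ib)/\varrho:0<\varrho\le R,\ |b|\le B\}$.

**Lemma A.2.** *If the closed disc $D(z,\delta)$ lies in $\eta\mathcal K$, there is a one-dimensional network $F$ of mass $CL^2|z|/\delta$, with positive input weights, such that*
$$|F(t)-(z+it)^{-1}|\le C(|z|/\delta)(1+|t|)e^{-L^2}\qquad(t\in\mathbb R).$$

*Proof.* Let $S(y)=2y/(y^2+\pi^2/4)$. The partial-fraction expansion of $\tanh$ reads $\tanh y=\sum_{j\text{ odd}}j^{-1}S(y/j)$. Since $|S(y)|\le C|y|$, Möbius inversion applies and gives
$$S(y)=\sum_{j\text{ odd}}\frac{\mu_{\rm M}(j)}j\tanh(y/j),$$
where $\mu_{\rm M}$ is the Möbius function. Truncation at $j\le\lceil e^{L^2}\rceil$ leaves coefficient mass $CL^2$ and error at most $|y|e^{-L^2}$. For $y=\varrho t+b$, all parameters $(\varrho,b)/j$ remain admissible.

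For $z'=(\pi/2+ib)/\varrho$, we have
$$h_{z'}(t):=(z'+it)^{-1}-(\overline{z'}-it)^{-1}=-i\varrho\,S(\varrho t+b).$$
The first Fourier coefficient on a circle extracts the derivative of the part holomorphic in $z'$. Therefore
$$\frac1{z+it}=\int_1^\infty\frac{z\,ds}{(sz+it)^2}=-\int_1^\infty\frac{z}{2\pi s\delta}\int_0^{2\pi}h_{s(z+\delta e^{i\vartheta})}(t)\,e^{-i\vartheta}\,d\vartheta\,ds.$$
In the inner integral, $\varrho\le R/s$. This is thus a mixture of functions $S(\varrho t+b)$ with mass at most $R|z|/\delta$. Replace each of them by its truncated series. □

## B Eigenvalue Asymptotics

### B.1 Proof of Prop. 3.2

In the variable $\tau=\log(u/v)$, we have $g_\theta=2\sum_{j\text{ odd}}j^{-1}e^{-j\pi|\tau|/2\theta}$. Its Fourier transform is $\widehat g(y)=\pi\tanh(\theta y)/y$. Consequently $\mathcal I(\beta)=(2\pi)^{-1}\int\widehat g\,|\widehat\beta|^2\ge0$, with transforms taken in $\log u$. Evaluating $\widehat g$ at $0$ and at $i$ gives
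$$\int g_\theta(u,v)\,\frac{dv}v=\pi\theta,\qquad\int g_\theta(u,v)\,d\mu_B(v)=u.\tag{5}$$

Let $\Delta=(1-u-k^2/u^2)_+$, and take norms and derivatives in $\log u$. Since $\widehat g\le\pi\theta$, the choice $d\beta=\Delta\,du/(\pi\theta u)$ proves the first inequality in
$$0\le\mathsf P_B(k)-\int\Delta\,d\mu_B-\frac{\|\Delta\|^2}{2\pi\theta}\le\frac{\|\Delta\|\,\|\Delta'\|}{2\pi}\le C\sqrt{\log_+(1/k)}.$$
For the second, drop the constraint on $\beta$, complete the square in Fourier space, and use $1/\widehat g(y)\le(1/\theta+|y|)/\pi$. The third holds with an absolute constant, because $\Delta$ is supported in $[k,1]$ and $\Delta'=-u+2k^2/u^2$ on its support.

The substitution $k=yu\sqrt{1-u}$ gives
$$\iint k^{d-2}\Delta\,du\,dk=\frac{2\,\mathrm{Beta}(d,\frac{d+3}2)}{d^2-1}=(d-1)\iint k^{d-2}\frac{\Delta^2}{2u}\,du\,dk.$$
Inserting these values in (2) proves the proposition. □

### B.2 Extremal interpolation points

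For a continuous function $\varphi$ on $(0,\infty)$, let
$$\mathcal E(\varphi)=\sup_\nu\Big\{\int\varphi\,d\nu-\tfrac12\mathcal I(\nu)\Big\},$$
where $\nu$ ranges over compactly supported positive measures. Let $\theta_L$ be either $\theta$ or $\theta-1/L$. The discrete counterpart is
$$\mathcal E_L(\varphi)=\sup_{Z\subset(0,\infty)\text{ finite}}\Big\{L\sum_{v\in Z}\varphi(v)-\sum_{\{u,v\}\subset Z,\ u\ne v}g_{\theta_L}(u,v)\Big\}.$$

**Lemma B.1.** *Let $\varphi\ge0$ be continuous and compactly supported. Then $L^{-2}\mathcal E_L(\varphi)\to\mathcal E(\varphi)$. There is a maximizer $Z\subset\operatorname{supp}\varphi$ with $|Z|\le CL$. There are also functions $F_v$, $v\in Z$, holomorphic in the sector $|\arg u|<\theta_L$ and continuous on its closure, such that:*

*(i) $|F_v|\le1$ on the sector, and $|F_v|\le e^{-L\varphi}$ on $(0,\infty)$;*

*(ii) $F_v(v)=e^{-L\varphi(v)}$, and $F_v$ vanishes on $Z\setminus\{v\}$;*

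*(iii) if $G$ is holomorphic with $|G|\le1$ on the sector and $|G|\le e^{-L\varphi}$ on $Z$, then $|G|\le(2|Z|+1)e^{-L\varphi}$ on $(0,\infty)$.*

*Proof.* Points outside $\operatorname{supp}\varphi$ can be deleted without decreasing the objective. On the support, $g_{\theta_L}\ge c>0$, so a set with nonnegative objective has at most $CL$ points. Upper semicontinuity gives a maximizer.

Since $|g_{\theta_L}-g_\theta|\le\log(\theta/\theta_L)$, it suffices to prove convergence for $\theta_L=\theta$. If $\mathcal I(\nu)<\infty$, a Poisson process with intensity $L\nu$ has expected objective $L^2\{\int\varphi\,d\nu-\frac12\mathcal I(\nu)\}$. This proves the lower bound. For the upper bound, take a weak limit point of $L^{-1}\sum_{v\in Z}\delta_v$ and replace $g_\theta$ by $g_\theta\wedge M$. After normalization, the diagonal contributes $O(M/L)$. Let $L\to\infty$ and then $M\to\infty$.

Put $b_v(u)=(u^{\pi/2\theta_L}-v^{\pi/2\theta_L})/(u^{\pi/2\theta_L}+v^{\pi/2\theta_L})$. This is a Blaschke factor for the sector, with $|b_v(u)|=e^{-g_{\theta_L}(u,v)}$ for $u>0$. Let $\mathcal B=\prod_{v\in Z}b_v$ and $\mathcal B_v=\mathcal B/b_v$. Optimality of $Z$ under adding, deleting and moving a point gives, respectively,
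$$|\mathcal B(u)|\le e^{-L\varphi(u)},\qquad|\mathcal B_v(v)|\ge e^{-L\varphi(v)},\qquad|\mathcal B_v(u)|e^{L\varphi(u)}\le|\mathcal B_v(v)|e^{L\varphi(v)}.$$
Thus $F_v=e^{-L\varphi(v)}\mathcal B_v/\mathcal B_v(v)$ satisfies (i) and (ii).

For (iii), the function $G-\sum_vG(v)e^{L\varphi(v)}F_v$ vanishes on $Z$ and is bounded by $|Z|+1$. By the Schwarz lemma, it is bounded by $(|Z|+1)|\mathcal B|$. Adding the sum back proves the claim. □

### B.3 Separation of variables

In B.3–B.6, assume $d\ge2$. Let $\omega$ be the law of one coordinate of a uniform point on $\mathbb S^{d-1}$. Let $P_\ell$ be its orthogonal polynomials, normalized by $P_\ell(1)=1$, so that $|P_\ell|\le1$. Define
$$\Psi_{\ell,\varrho,b}(r)=\int\tanh(\varrho rt+b)P_\ell(t)\,d\omega(t),\qquad0\le\varrho\le R,\quad|b|\le B.$$
A *radial network of mass $M$* is a mixture of these functions, for one $\ell$, with total variation at most $M$. Radial norms use the law of $|X|$.

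By the Funk–Hecke formula, $T$ is an orthogonal sum of operators $T_\ell c=\int c(\varrho,b)\Psi_{\ell,\varrho,b}\,d\phi_0$, where $\varrho=|w|$. The operator $T_\ell$ has multiplicity $m_\ell\sim2\ell^{d-2}/(d-2)!$. Let $V_{\ell,L}$ be the span of its left singular vectors with singular value above $e^{-L}$, and put $\mathsf n_\ell(L)=\dim V_{\ell,L}$. Then
$$\mathsf N_d(L)=\sum_\ell m_\ell\,\mathsf n_\ell(L).$$
The product of $\Psi_{\ell,\varrho,b}$ with a normalized spherical harmonic of degree $\ell$ is a network of mass one. Lem. A.1 therefore gives
$$\operatorname{dist}(\Psi_{\ell,\varrho,b},V_{\ell,L})\le L^Ce^{-L}.\tag{6}$$

For small $\delta>0$, a radial network $G$ of mass one satisfies $|G|\le1$ on $(0,\infty)$, and
$$|G(r)|\le\frac C\delta\quad(|\arg r|\le\theta-\delta),\qquad|G(r)|\le\frac{C(1+r)}\delta e^{-\ell\operatorname{arsinh}((\eta-\delta)/r)}\quad(r>0).\tag{7}$$
The first bound is (3). For the second, $t\mapsto\tanh(\varrho rt+b)$ is bounded by $C/\delta$ on the Bernstein ellipse with semiminor axis $(\eta-\delta)/r$. Subtract its best polynomial approximation of degree $\ell-1$, which is orthogonal to $P_\ell$.

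These estimates imply
$$\mathsf n_\ell(L)\le CL\log_+\frac{CL^{3/2}}{\ell+1}.\tag{8}$$
Indeed, the region $r>3\sqrt L$ contributes $o(e^{-L})$ to the norm. Put $r_\ell=c(1+\ell/L)$ with $c$ small. If $\ell\ge L$, then (7) shows that $r\le\min(r_\ell,3\sqrt L)$ also contributes $o(e^{-L})$. If $\ell<L$, a Taylor polynomial of degree $CL$ gives this accuracy on $[0,r_\ell]$. Finally, the sector bound gives a piecewise polynomial approximation with $CL$ coefficients on each dyadic interval between $r_\ell$ and $3\sqrt L$. Counting the intervals proves (8).

### B.4 Producing exponentials

Fix $k>0$, and set
$$\ell=\lfloor2kL^{3/2}/\eta\rfloor,\qquad u=\frac{\eta\ell}{Lr},\qquad J=[\tfrac12\min(k,1),\,3].$$
We now regard radial functions as functions of $u$. In this variable the law of $|X|$ has density $e^{-2Lk^2/u^2+o(L)}$, uniformly on $J$.

**Lemma B.2.** *Fix $\delta,M>0$. Uniformly for $\zeta\in\mathcal K_\delta$ with $|\zeta|\le M$, the function $r^{-1}e^{-L\zeta u}$ is within $e^{-3L}$ on $J$ of a radial network of mass $e^{o(L)}$.*

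*Proof.* For $\operatorname{Re}x>0$ and $|x|<1$,
$$Q(x):=\int\frac{P_\ell(t)}{x+it}\,d\omega(t)=(-i)^\ell\,\Gamma(\tfrac d2)\sum_{n\ge0}\frac{(-2x)^n}{n!}\,\frac{\Gamma(\frac{\ell+1+n}2)}{\Gamma(\frac{\ell+d-1-n}2)}.\tag{9}$$
To verify this, use the integrals of Gegenbauer and Weber (Watson, 1944). With $\mathsf j(y)=(2/y)^{d/2-1}J_{\ell+d/2-1}(y)$ and $\operatorname{Re}s=3/4$, they read
$$\int e^{-iyt}P_\ell\,d\omega=(-i)^\ell\,\Gamma(\tfrac d2)\,\mathsf j(y),\qquad\int_0^\infty y^{-s}\mathsf j(y)\,dy=2^{-s}\frac{\Gamma(\frac{\ell+1-s}2)}{\Gamma(\frac{\ell+d-1+s}2)}.$$
The function $Q$ is the Laplace transform of the first expression. Insert $e^{-xy}=(2\pi i)^{-1}\int\Gamma(s)(xy)^{-s}ds$ and collect the residues at $s=-n$ to obtain (9).

Write (9) as $Q(x)=q_\ell\sum_n\mathsf m(n)(-\ell x)^n/n!$, where $|q_\ell|\asymp\ell^{1-d/2}$ and
$$\mathsf m(n)=\Big(\frac2\ell\Big)^n\frac{\Gamma(\frac{\ell+1+n}2)\,\Gamma(\frac{\ell+d-1}2)}{\Gamma(\frac{\ell+1}2)\,\Gamma(\frac{\ell+d-1-n}2)}.$$
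For complex $|n|\le\ell/2$, Stirling's formula gives $(\log\mathsf m)'(n)=\frac12\log(1-n^2/\ell^2)+O(1/\ell)$. Hence $|\log\mathsf m|\le CL^{3/4}$ on $|n|\le L^{5/4}$. For integers $n\ge0$, the recurrence $\mathsf m(n+2)=\ell^{-2}(\ell+1+n)(\ell+d-3-n)\,\mathsf m(n)$ gives $|\mathsf m(n)|\le C(2+n/\ell)^n$.

Let $\Pi(n)=\sum_{j\le L}\pi_jn^j$ be the Taylor polynomial of $1/\mathsf m$. Cauchy's estimate gives $|\pi_j|\le e^{o(L)}L^{-5j/4}$. We have
$$q_\ell^{-1}\,\Pi(\zeta\partial_\zeta)\,Q(\eta\zeta/r)-e^{-L\zeta u}=\sum_{n\ge0}\frac{(-L\zeta u)^n}{n!}\{\mathsf m(n)\Pi(n)-1\}.\tag{10}$$
For $n\le L^{9/8}$, the expression in braces is at most $e^{o(L)}L^{-L/8}$ in modulus. These terms sum to at most $e^{CL}L^{-L/8}$. For larger $n$, we have $|\Pi(n)|\le e^{o(L)}(n/L)^L\le e^{o(L)+n}$. The $n$th term is then at most
$$e^{o(L)}\{C(L/n+L/\ell)\}^n\le e^{o(L)}(CL^{-1/8})^n.$$
So (10) is smaller than every fixed exponential in $L$.

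Choose a fixed $\delta'>0$ such that $\zeta e^y\in\mathcal K_{\delta/2}$ for all $|y|\le\delta'$ and all $\zeta$ under consideration. Cauchy's formula in $y$ expresses $\Pi(\zeta\partial_\zeta)Q(\eta\zeta/r)$ as a mixture of the functions $Q(\eta\zeta e^y/r)$, with mass at most
$$\sum_{j\le L}|\pi_j|\,j!\,(\delta')^{-j}\le e^{o(L)}\sum_j(L^{-1/4}/\delta')^j=e^{o(L)}.$$
Integrating Lem. A.2 against $P_\ell\,d\omega$ approximates each $r^{-1}Q(\eta\zeta e^y/r)$ on $J$ within $e^{-L^2/2}$, by a radial network of mass $CL^2$. This proves the lemma. □

### B.5 The count in one harmonic degree

**Proposition B.3.** *For fixed $k>0$ and $\ell=\lfloor2kL^{3/2}/\eta\rfloor$, we have $L^{-2}\int_0^L\mathsf n_\ell(y)\,dy\to\mathsf P_B(k)$.*

*Proof.* For $0\le t\le1$, put $\Delta_t=(t-u-k^2/u^2)_+$. Fix $1<p<\pi/(2\theta)$, put $C_*=2+3^p$, and let $\varepsilon>0$ be small.

*Choice of the field.* We construct a continuous, compactly supported $\varphi\ge0$ with
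$$u-\varepsilon(1+u^p)\le\varphi(u)\le u,\qquad|\mathcal E(\varphi+\Delta_1)-\mathcal E(\varphi)-\mathsf P_B(k)|\le\varepsilon.\tag{11}$$
Let $\mu^M$ be the restriction of $\mu_B$ to $[1/M,M]$, and let $U_M=\int g_\theta(\cdot,v)\,d\mu^M(v)$. This potential is continuous and vanishes at $0$ and $\infty$. By (5) and Dini's theorem, $U_M(u)\uparrow u$ locally uniformly. Also,
$$\int U_M\,d\nu-\tfrac12\mathcal I(\nu)=\tfrac12\mathcal I(\mu^M)-\tfrac12\mathcal I(\nu-\mu^M).$$
For large $M$, it follows that $\mathcal E(U_M+\Delta_1)-\mathcal E(U_M)$ is the supremum (1) restricted to $\beta\ge-\mu^M$. This increases to $\mathsf P_B(k)$. Now take $\varphi=(U_M-\varepsilon')_+$, with $M$ large and then $\varepsilon'$ small. Both energies converge as $\varepsilon'\downarrow0$, by monotonicity. The lower bound on $\varphi$ needs checking only on a compact set, since $u-\varepsilon(1+u^p)$ is negative elsewhere. This proves (11).

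*Counting the points.* For either choice of $\theta_L$, let $Z_t$ be the set from Lem. B.1 for $\varphi_t=\varphi+\Delta_t$. Put $Z_t^+=\{v\in Z_t:\Delta_t(v)>0\}$ and $n_t=|Z_t^+|$. Testing $Z_t$ at another value $t'$ gives
$$\mathcal E_L(\varphi_{t'})\ge\mathcal E_L(\varphi_t)+Ln_t(t'-t).$$
So $Ln_t$ is a bounded subgradient of the convex function $t\mapsto\mathcal E_L(\varphi_t)$. Since $\Delta_0=0$,
$$\frac1L\int_0^1n_t\,dt=\frac{\mathcal E_L(\varphi_1)-\mathcal E_L(\varphi_0)}{L^2}\longrightarrow\mathcal E(\varphi+\Delta_1)-\mathcal E(\varphi).\tag{12}$$
All the estimates below are uniform in $t$.

*Upper bound.* Take $\theta_L=\theta-1/L$. Let $G=T_\ell c$ with $\|c\|\le1$, and suppose that $G$ vanishes on $Z_t^+$. By (7) with $\delta=1/L$, we have $|G|\le CL$ on the sector and $|G(u)|\le e^{-Lu+o(L)}$ on compact subsets of $(0,\infty)$. On $Z_t\setminus Z_t^+$ we have $\varphi_t(u)\le u$. Lem. B.1(iii) therefore gives $|G|\le e^{-L\varphi_t+o(L)}$ on the whole axis.

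On $J$, (11) gives $\varphi_t+k^2/u^2\ge t-(1+3^p)\varepsilon$. The complement of $J$ contributes at most $e^{-2L}$ to the norm, by (7) for $u>3$ and by the Gaussian tail for small $u$. Thus $T_\ell$ has norm at most $e^{-L(t-C_*\varepsilon)}$ on a subspace of codimension at most $n_t$. The min–max principle yields
$$\mathsf n_\ell\big(L(t-C_*\varepsilon)\big)\le n_t.\tag{13}$$

*Lower bound.* Take $\theta_L=\theta$. Consider the $n_t$-dimensional space of functions
$$G(u)=e^{-2\varepsilon L(1+u^p)}\sum_{v\in Z_t^+}c_vF_v(u),$$
and normalize a nonzero element by $\max|c_v|=1$. At a point $v$ attaining this maximum, $v\in(k,1)$ and $\varphi_t(v)\le t-k^2/v^2$. Apply (4) on $[v,v+1/L]$ with $n=\lceil L\rceil$. The radial norm over $J$ then satisfies
$$\|r^{-1}G\|_J\ge e^{-L(t+4\varepsilon)-o(L)}.\tag{14}$$

We next approximate $r^{-1}G$ by a radial network. Put $c_0=\cos(p\theta)>0$ and $\delta=c_0\varepsilon/2$. Lem. B.1(i) and (11) give
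$$|G(u)|\le CLe^{-2\varepsilon L(1+c_0|u|^p)}\le CLe^{-4\delta L|u|}\quad(|\arg u|\le\theta),\qquad|G(u)|\le CLe^{-(1+\varepsilon)Lu}\quad(u>0).$$
The transform $\widetilde G(\zeta)=\int_0^\infty G(u)e^{L\zeta u}du$ is entire, and its ray of integration may be rotated to $\arg u=\pm\theta$. Outside the interior of $\mathcal K_\delta$, one of the three defining inequalities is reversed. Integrating along the corresponding ray gives $|\widetilde G(\zeta)|\le C/\delta$. Fourier inversion on the imaginary axis, followed by a deformation of the contour, gives
$$G(u)=\frac L{2\pi i}\int_{\partial\mathcal K_\delta}\widetilde G(\zeta)e^{-L\zeta u}\,d\zeta\qquad(u>0).$$
The connecting arcs vanish in the limit. Within angle $\theta/2$ of the imaginary axis we have $\widetilde G=O(1/|\zeta|)$, so Jordan's lemma applies. On the rest of each arc, $e^{-L\zeta u}$ decays exponentially.

On the contour, $\operatorname{Re}\zeta\ge|\zeta|\sin\theta$. For a large fixed $M$, the part with $|\zeta|>M$ therefore contributes at most $e^{-3L}$ on $J$. Apply Lem. B.2 to the remaining part. It shows that $r^{-1}G$ is within $e^{-2L}$ on $J$ of a radial network of mass $e^{o(L)}$.

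Put $L'=L(t+C_*\varepsilon)$. By (6), the distance on $J$ from $r^{-1}G$ to $V_{\ell,L'}$ is at most $e^{-L'+o(L)}$. Since $C_*>4$, this is smaller than (14). Hence no nonzero $r^{-1}G$ is orthogonal on $J$ to $V_{\ell,L'}$, and
$$n_t\le\mathsf n_\ell\big(L(t+C_*\varepsilon)\big).\tag{15}$$

*Conclusion.* Shifting $t$ by $C_*\varepsilon$ changes $\int_0^1\mathsf n_\ell(Lt)\,dt$ by at most $C_*\varepsilon\,\mathsf n_\ell(2L)$. By (8), this is at most $C\varepsilon L$, with $C$ independent of $\varepsilon$. Integrate (13) and (15), use (12) for each choice of $\theta_L$, and let $\varepsilon\to0$. □

### B.6 Proof of Thm. 3.1 for $d\ge2$

Write the sum over $\ell$ as an integral over $k$. By (8), the normalized integrand is dominated by $C\log_+(C/k)$. Prop. B.3 then gives
$$\int_0^L\mathsf N_d(y)\,dy\sim\frac2{(d-2)!}\Big(\frac2\eta\Big)^{d-1}L^{(3d+1)/2}\int_0^\infty k^{d-2}\mathsf P_B(k)\,dk.$$
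Since $\mathsf N_d$ is nondecreasing, $\mathsf N_d(L)$ lies between its averages on $[(1-\varepsilon)L,L]$ and $[L,(1+\varepsilon)L]$. Letting $\varepsilon\to0$ therefore allows us to differentiate this asymptotic formula. As $2/\eta=4R/\pi$, the result has the constant (2). □

### B.7 Proof of Thm. 3.1 for $d=1$

*Upper bound.* Fix $0<\theta''<\theta'<\theta$. Put $\Lambda=\frac12\log L$ and $h=\pi\theta''/L$. Let $f=Tc$ with $\|c\|\le1$. Require $f$ to vanish to order $\lceil3L\rceil$ at zero, and at all points $\pm e^{jh}$ with $j\in\mathbb Z$ and $jh\in[-\sqrt\Lambda,\Lambda+\sqrt\Lambda]$. These are $(1+o(1))L\log L/(\pi\theta'')$ linear conditions.

The Schwarz lemma on $|z|\le\eta/2$ gives $|f|\le2^{-3L}$ for $|x|\le\eta/4$. For $\eta/4\le|x|\le3\sqrt L$, divide by the Blaschke product for the sector of half-angle $\theta'$. By (3),
$$|f(x)|\le C\exp\Big(-\sum_jg_{\theta'}(|x|,e^{jh})\Big)\le Ce^{-(\pi\theta'-o(1))/h}=o(e^{-L}).$$
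Here we compared the sum with the first integral in (5), using monotonicity on each side of $|x|$. The remaining Gaussian tail also contributes $o(e^{-L})$ to the norm. Apply the min–max principle and let $\theta''\uparrow\theta$.

*Lower bound.* Fix $\theta<\theta'<\theta''<\pi/2$, and let $U=\{z:|\operatorname{Im}z|\le2\eta+|\operatorname{Re}z|\tan\theta'\}$. For a large fixed $c_1$, the function $q(z)=z^2+c_1$ satisfies $|\arg q|\le2\theta''$ and $|q|\ge c(1+|z|)^2$ on $U$. Let $\Lambda'\sim\log L$ be the length of the interval $\log q([1,\sqrt{L/\log L}])$, and put $n=\lfloor L\Lambda'/(4\pi\theta'')\rfloor$. Consider
$$f(z)=q(z)^{-2}\sum_{|j|\le n}(\alpha_j+\beta_jz)\,q(z)^{2\pi ij/\Lambda'},\qquad\sum_j(|\alpha_j|^2+|\beta_j|^2)=1.$$
The even and odd parts of $f$ are orthogonal. On $[1,\sqrt{L/\log L}]$ the Gaussian density is $e^{-o(L)}$. Parseval's identity in the variable $\log q$ thus gives $\|f\|_2\ge e^{-o(L)}$.

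On $U$ we have $|f(z)|\le e^{L+o(L)}(1+|z|)^{-3}$. Write $f$ by Cauchy's formula on $\partial U$. For $\zeta$ on the upper boundary, the disc $D(-i\zeta,c|\zeta|)$ lies in $\eta\mathcal K$, so Lem. A.2 applies to $(\zeta-t)^{-1}$. Conjugation handles the lower boundary. Hence $f$ is within $e^{-L^2/2}$ in $L^2(\gamma_1)$ of a network of mass $e^{L+o(L)}$.

By Lem. A.1, $\operatorname{dist}(f,V_{(1+\varepsilon)L})<\|f\|_2$ for every such $f$ and each fixed $\varepsilon>0$. It follows that
$$\mathsf N_1((1+\varepsilon)L)\ge4n+2\sim L\log L/(\pi\theta'').$$
Let $\varepsilon\downarrow0$ and $\theta''\downarrow\theta$. □

## C Prediction Theory

Write $D=\mathsf N_d(L_N)$, $L^\pm=L_N\pm\sqrt{L_N}$ and $D^\pm=\mathsf N_d(L^\pm)$. By Thm. 3.1, $D^\pm\sim D$ and $\log N=o(D)$.

### C.1 Two empirical-process bounds

**Lemma C.1** (Noise correlation)**.** *Uniformly over data-dependent $f\in2\mathcal F_d$,*
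$$\mathbb EP_N(\xi f)\le(1+o(1))\sqrt{\mathfrak r_{N,d}\,\mathbb E\|f\|_2^2}+o(1/N).$$

*Proof.* Let $a_j=\sup_{f\in2\mathcal F_d}|\langle f,e_j\rangle|$. Lem. A.1(ii) and the polynomial growth of $\mathsf N_d$ give
$$\sum_{j>D^+}a_j\le2A\sum_{i\ge0}\mathsf N_d(L^++i+1)(L^++i)^Ce^{-L^+-i}=o(N^{-1/2}).$$
In particular, $\sum_ja_j|e_j|<\infty$ almost everywhere. The expansion $f=\sum_j\langle f,e_j\rangle e_j$ therefore holds off a single null set: first for a countable dense set of neurons, then for all networks by dominated convergence. Consequently,
$$P_N(\xi f)\le\|f\|_2\Big(\sum_{j\le D^+}(P_N\xi e_j)^2\Big)^{1/2}+\sum_{j>D^+}a_j|P_N\xi e_j|.$$
Take expectations, using Cauchy–Schwarz and $\mathbb E(P_N\xi e_j)^2=\sigma_\xi^2/N$. □

**Lemma C.2** (Comparison of norms)**.** *For each fixed $s\in(0,1)$,*
$$\mathbb E\sup_{f\in2\mathcal F_d}\{(1-s)Pf^2-P_Nf^2\}=o(D/N).$$

*Proof.* Fix $0<\varepsilon<1/2$. Let $S$ be the union of the grid cubes of side $1/\log N$ that meet $\{|x|^2\le2(1-\varepsilon)\log N\}$. We treat $f1_S$ and $f1_{S^c}$ separately.

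*The well-sampled region.* On each cube, a Taylor polynomial of degree $\lceil\log N\rceil$ approximates $f$ within $N^{-2}$. These piecewise polynomials form a space of dimension at most $(\log N)^C$. The Gaussian density on $S$ is at least $cN^{-1+\varepsilon}$. Nikolskii's inequality therefore gives $\|h\|_\infty^2\le(\log N)^CN^{1-\varepsilon}\|h\|_2^2$ on this space.

Apply Bernstein's inequality to each entry of the empirical Gram matrix of an orthonormal basis. With probability $1-O(N^{-2})$, we obtain $P_Nh^2\ge(1-s)Ph^2$ for every $h$ in the space. Since $|f|\le2A$, the region $S$ contributes $O(N^{-2})$.

*The outer region.* For a small fixed $\delta$ and any $x_0\in\mathbb R^d$, the map $(z,y)\mapsto f(zx_0+y)$ is holomorphic and bounded by $4A$ for complex $|z-1|,|y|\le\delta$. Indeed, if $|w^\top x_0|\ge2B+4$, the real part of the neuron's argument has modulus at least one. Otherwise its imaginary part has modulus at most $\pi/4$.

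The set $S^c\cap\{|x|\le2\sqrt{\log N}\}$ is covered by $C(\log N)^{(d-1)/2}$ real cells
$$\{zx_0+y:\ y\perp x_0,\ (z-1)^2+|y|^2\le\delta^2/4\}.$$
To see this, use $O(1)$ radii and a $c/\sqrt{\log N}$-net of directions. Taylor polynomials of degree $C\varepsilon\log N$ on these cells have error at most $CN^{-2\varepsilon}$. We obtain a space $W$ with $\dim W\le C\varepsilon D$, where $C$ does not depend on $\varepsilon$. It approximates each $f1_{S^c}$ pointwise within
$$H=CN^{-2\varepsilon}1_{S^c}+2A\,1_{\{|x|>2\sqrt{\log N}\}}.$$
Since $\gamma_d(S^c)\le N^{-1+2\varepsilon}$, we have $P(H+H^2)\le C/N$.

Write $(1-s)P-P_N=(1-\frac s2)(P-P_N)-\frac s2(P+P_N)$, and let $\zeta_i$ be independent Rademacher signs. Symmetrization and contraction with an offset, as in Liang et al. (2015), bound the outer contribution by
$$2\,\mathbb E\sup_fP_N\big[(4A\zeta f-\tfrac s2f^2)1_{S^c}\big]\le2\,\mathbb E\sup_{h\in W}P_N\big[4A\zeta h-\tfrac s4h^2\big]+\frac CN\le\frac{32A^2\dim W}{sN}+\frac CN.$$
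The last step completes the square in $\mathbb R^N$. Divide by $D/N$, let $N\to\infty$, and then let $\varepsilon\to0$. □

### C.2 Proof of Thm. 4.2

*Approximate least squares.* Given $\nu$, draw independent parameters from $\nu$ and $\nu_0$ and combine them with weights $1-1/N$ and $1/N$. The resulting law has density at most $N^{d+2}$ with respect to $\nu_0$. Its predictor differs from $f_\nu(x)$ by at most $C(1+|x|)/N$. Comparison with this law gives, simultaneously for all $f\in\mathcal F_d$,
$$P_N(Y-\widehat f_N)^2\le P_N(Y-f)^2+\delta_N,\qquad\mathbb E\delta_N\le\frac{C\log N}N=o(D/N).\tag{16}$$
Put $\widehat h=\widehat f_N-f^\star$ and $x_N=(\mathbb E\|\widehat h\|_2^2/\mathfrak r_{N,d})^{1/2}$.

*Upper bound.* Since $\mathcal F_d$ is convex, we may use $f=\widehat f_N-s\widehat h$ in (16). This gives
$$(1-s/2)P_N\widehat h^2\le P_N(\xi\widehat h)+\delta_N/(2s).$$
By Lems. C.1 and C.2, $(1-s/2)(1-s)x_N^2\le(1+o(1))x_N+o(1)$, uniformly in $f^\star$. Letting $s\to0$ after $N\to\infty$ proves $\limsup_N\sup_{f^\star}x_N\le1$.

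*Lower bound at an interior target.* By Lem. A.1(i), $\|e_j\|_\infty^2\le Ne^{-2\sqrt{L_N}}$ for $j\le D^-$. The empirical Gram matrix $\widehat\Sigma$ of these functions therefore satisfies
$$\mathbb E\|\widehat\Sigma-I\|_{\rm F}^2\le D^2e^{-2\sqrt{L_N}}\to0.$$
Let $\widetilde h\in V_{L^-}$ be the least-squares fit to the noise. Given a design with invertible $\widehat\Sigma$, the variable $NP_N\widetilde h^2/\sigma_\xi^2$ is chi-squared with $D^-$ degrees of freedom. So there are events of probability tending to one on which $P_N\widetilde h^2=(1+o(1))\mathfrak r_{N,d}$ and $\|\widetilde h\|_2^2\le2\mathfrak r_{N,d}$.

On these events, $\widetilde h$ is a network of mass $C\sqrt D\,e^{-\sqrt{L_N}}=o(1)$. As $f^\star$ is interior, $f^\star+\widetilde h\in\mathcal F_d$. Use this comparator in (16) on these events, and use $f^\star$ elsewhere. Then
$$\mathbb E\big[2P_N(\xi\widehat h)-P_N\widehat h^2\big]\ge(1-o(1))\,\mathfrak r_{N,d}.$$
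Lems. C.1 and C.2 turn this into $2x_N-(1-s)x_N^2\ge1-o(1)$. Equivalently, $(x_N-1)^2\le sx_N^2+o(1)$. Since $x_N$ is bounded and $s$ is arbitrary, $x_N\to1$. Together with the uniform upper bound, this proves both assertions. □

### C.3 Proof of Thm. 4.1

In this proof, $D$, $D^-$ and $e_j$ refer to dimension $m$.

*Lower bound.* Fix a frame $E$, and consider $f_c(x)=\sum_{j\le D^-}c_je_j(E^\top x)$ with $|c_j|\le a_N:=Ae^{-L^-}/D$. By Lem. A.1(i), these functions belong to $\mathcal F_{d,m}$. The sample has Fisher information $N\sigma_\xi^{-2}I$ for $c$.

Give the coordinates independent priors with density $a_N^{-1}\cos^2(\pi c_j/2a_N)$, whose Fisher information is $\pi^2/a_N^2=o(N)$. The van Trees inequality (Gill & Levit, 1995) bounds the Bayes squared error of each coordinate below by the reciprocal of the sum of these two informations. By Bessel's inequality, every estimator has maximal risk at least
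$$\frac{D^-}{N/\sigma_\xi^2+\pi^2/a_N^2}=(1-o(1))\,\mathfrak r_{N,m}.$$

*Upper bound.* Reserve $n=\lceil\varepsilon N\rceil$ observations for validation. Take an $N^{-2}$-net $E_1,\dots,E_M$ of frames, with $M\le N^C$. For each $j$, fit the $m$-dimensional estimator to the remaining pairs $(E_j^\top X_i,Y_i)$. Call the resulting predictor on $\mathbb R^d$ $f_j$.

Let $f^\star=h(E^\top\cdot)$, and let $E_j$ be nearest to $E$. Since $h$ is $AR$-Lipschitz, $\|f^\star-h(E_j^\top\cdot)\|_2\le CN^{-2}$. By Pinsker's inequality, the sample laws under these two targets differ by at most $CN^{-3/2}$ in total variation. All predictors are bounded by $A$, so Thm. 4.2 in dimension $m$ gives
$$\mathbb E\|f_j-f^\star\|_2^2\le\frac{1+o(1)}{1-\varepsilon}\,\mathfrak r_{N,m},$$
uniformly in $f^\star$.

Let $\widetilde f$ be the candidate with the smallest validation loss. For a fixed $h'$ with $|h'|\le2A$ and small $t>0$,
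$$\mathbb Ee^{-t(h'^2-2\xi h')}=\mathbb Ee^{-t(1-2t\sigma_\xi^2)h'^2}\le e^{-t(1-Ct)\|h'\|_2^2}.$$
Condition on the candidates and apply this to each $h_i=f_i-f^\star$. The exponential maximal inequality gives
$$\mathbb E\max_i\big\{(1-Ct)\|h_i\|_2^2-P_n(h_i^2-2\xi h_i)\big\}\le\frac{\log M}{tn},$$
where $P_n$ is the validation mean. By the choice of $\widetilde f$,
$$(1-Ct)\,\mathbb E\|\widetilde f-f^\star\|_2^2\le\mathbb E\|f_j-f^\star\|_2^2+\frac{\log M}{tn}.$$
The last term is $o(\mathfrak r_{N,m})$, because $\log N=o(D)$ even when $m=1$. Let $N\to\infty$ and then $t,\varepsilon\to0$. Thm. 3.1 supplies the stated formulas for $\mathfrak r_{N,m}$. □
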